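# A phase transition for outlier detection with contaminated Gibbs-type priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contaminated Gibbs-type prior adds a diffuse component to a discrete random mixing measure, and treats the observations allocated to that component as outliers. The discrete part can imitate the diffuse one, so the data distribution does not identify the proportion of outliers. We determine when the posterior recovers it nonetheless. For Gaussian location mixtures on an interval, let $z$ be the arcsine measure of the region occupied only by contaminants. Under Pitman–Yor, normalized generalized gamma and related priors with discount $\sigma\in(0,1)$, the posterior is consistent if $z>\sigma/(2+\sigma)$, and it misses a fixed fraction of the outliers if $0<z<\sigma/(2+\sigma)$. Under the Dirichlet process it is always consistent, with Bayes factors governed by a Szegő integral. The proofs combine an exact formula for the joint density of the moments of the prior with two-sided estimates of the marginal likelihood. We also prove consistency for multivariate location-scale mixtures with finitely many true clusters.

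**Keywords:** Bayesian nonparametrics; Gibbs-type priors; marginal likelihood; mixture models; outliers; posterior consistency.

## 1. Introduction

Since the work of Ferguson (1973) and Lo (1984), mixtures directed by a discrete random probability measure have been a standard Bayesian tool for density estimation and clustering. Gibbs-type priors (Gnedin and Pitman, 2006; De Blasi et al., 2015) provide the usual mixing measures, including the Pitman–Yor process (Pitman and Yor, 1997) and the normalized generalized gamma process (Lijoi et al., 2007). To handle outliers, Camerlenghi, Corradin and Ongaro (2021) proposed the mixing measure $\tilde p=\beta\tilde q+(1-\beta)P_0$, where $\tilde q$ is of Gibbs type and $P_0$ is a fixed diffuse contaminant measure. Their simulations suggest that this model estimates the number of outliers well.

It is not clear why it should. The process $\tilde q$ has full support, so any part of the contamination can also be explained by ordinary clusters. The data distribution determines only the largest compatible proportion of outliers, which is the usual frequentist estimand (Genovese and Wasserman, 2004; Blanchard et al., 2010; Patra and Sen, 2016). All smaller proportions fit equally well, and the choice among them depends on fine properties of the prior.

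We show that this choice undergoes a phase transition. A prior with discount $\sigma>0$ finds the outliers when the region free of true clusters has arcsine measure above $\sigma/(2+\sigma)$. When this measure is positive but below the threshold, the posterior is inconsistent, even though the kernel and the contaminant measure are correctly specified. The Dirichlet process never fails, and a suitable hyperprior on $\sigma$ removes the failure.

The main difficulty is to compare marginal likelihoods at an infinite mixture. Contraction theory (Ghosal and van der Vaart, 2001; Scricciolo, 2014) gives lower bounds of the form $\exp\{-C(\log n)^b\}$ with $b\ge 2$. The Bayes factors needed here live on the much finer scale $\exp\{C\log n/\log\log n\}$. The closest earlier results concern finite true mixtures. Hairault et al. (2022) bound the Dirichlet process marginal likelihood from above, and Ascolani (2026) describes the posterior of the mixing measure. Rousseau and Mengersen (2011) find a prior-dependent transition in overfitted mixtures, and Miller and Harrison (2014) prove inconsistency for the number of clusters.

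Our approach reduces the comparison to the joint prior density of a growing number of moments of $\tilde q$. Exact laws are known for a single mean (Cifarelli and Regazzini, 1990; James et al., 2008), and Dolera and Favaro (2026) study the mean and variance. We borrow two ideas. One is moment matching by quadrature in Gaussian mixtures (Ghosal and van der Vaart, 2001; Wu and Yang, 2020). The other is the change of variables from atoms to moments used in random moment problems (Karlin and Studden, 1966; Gamboa and Rouault, 2010; Dette and Nagel, 2012).

## 2. Contaminated Gibbs-type mixtures and their identifiability

Let $I=[-1,1]$, fix $a>0$, and let $\varphi$ be the standard normal density. For a signed measure $p$ on $I$, write $p(F)=\int F\,dp$ and
$$f_p(y)=\int_I\varphi(y-ax)\,p(dx).$$
Up to an affine map, this covers any compact interval of locations and any known variance. With $\varepsilon=1-\beta$, the model is
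$$Y_i\mid\tilde p\overset{\rm iid}{\sim}f_{\tilde p},\qquad \tilde p=(1-\varepsilon)\tilde q+\varepsilon P_0. \tag{1}$$

For $\sigma\in(0,1)$, the $\sigma$-diversity of a discrete measure $\gamma$ with weights $w_i$ is
$$\operatorname{div}(\gamma)=\lim_{u\downarrow0}\Gamma(1-\sigma)\,u^\sigma\,\#\{i:w_i>u\}.$$
Except in Section 5 we assume the following.

* **(A1)** The measure $P_0$ and the base measure $Q_0$ of $\tilde q$ have continuous positive densities $p_0,q_0$ on $I$. They may coincide.
* **(A2)** The weight $\varepsilon\in[0,1)$ is independent of $\tilde q$, and its prior charges every open subinterval. A point mass at zero is allowed.
* **(A3)** Either $\sigma=0$ and $\tilde q$ is a Dirichlet process with mass $\vartheta>0$, or $\sigma\in(0,1)$ and the law of $\tilde q$ has density $\chi(\operatorname{div}(q))$ with respect to the Pitman–Yor law $\mathrm{PY}(\sigma,\vartheta,Q_0)$, with $\vartheta>-\sigma$. The function $\chi$ is positive and bounded, and $\liminf_{s\to\infty}\chi(s)>0$.

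The Pitman–Yor process has $\chi=1$. The normalized generalized gamma and normalized inverse Gaussian processes have $\vartheta=0$ and $\chi(s)\propto\exp(-bs^{-1/\sigma})$.

The data $Y_{1:n}$ are i.i.d. from $f^*=f_\mu$, where $\mu$ is an arbitrary probability measure on $I$. Let $\omega(dx)=dx/(\pi\sqrt{1-x^2})$ be the arcsine law. For a finite measure $\nu$, let $\nu'$ be the $\omega$-density of its absolutely continuous part. Its Szegő integral is $\operatorname{Sz}(\nu)=\omega(\log\nu')$.

**Definition 1.** The *contamination level* of $\mu$ is
$$\varepsilon^*=\max\{\varepsilon\in[0,1]:\mu\ge\varepsilon P_0\}.$$
Put $G_\varepsilon=\mu-\varepsilon P_0$ and $G=G_{\varepsilon^*}$. The *exposure* of the contamination is
$$z=\omega\{G'=0\}=\max\{\omega(A):G(A)=0\}.$$
The posterior is *consistent* if $\Pi(|\varepsilon-\varepsilon^*|>\delta\mid Y_{1:n})\to0$ in probability for every $\delta>0$.

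Suppose that $\mu=(1-\varepsilon_0)\mu_0+\varepsilon_0P_0$, where $\mu_0$ gives no mass to some set of positive length. Then $\varepsilon^*$ is the true proportion $\varepsilon_0$, and $z>0$.

**Example 1 (two groups).** Let $P_0=Q_0$ be uniform, let $\varepsilon_0,b\in(0,1)$, and let $\mu_0$ be uniform on $\{b\le|x|\le1\}$. Only contaminants have locations in the gap between the two groups, and $z=(2/\pi)\arcsin b$.

## 3. Posterior consistency and its failure

Our main result locates the transition.

**Theorem 1.** *Let $\sigma\in(0,1)$ and $\varepsilon^*>0$.*

1. *If $z>\sigma/(2+\sigma)$, the posterior is consistent.*
2. *If $0<z<\sigma/(2+\sigma)$, there is $\delta>0$ such that $\Pi(\varepsilon\le\varepsilon^*-\delta\mid Y_{1:n})\to1$ in probability.*

The results of this section are proved in Section A.5 of the Appendix. The threshold does not depend on $a$, $\vartheta$, $\chi$, $P_0$, $Q_0$ or the prior on $\varepsilon$. It is always below $1/3$. For the Dirichlet process no exposure is needed, and the Bayes factors have an explicit limit. Write
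$$R_n(\varepsilon)=\mathbb E\Big[\prod_{i=1}^n\frac{f_{\tilde p}(Y_i)}{f^*(Y_i)}\,\Big|\,\varepsilon\Big],$$
where the expectation is over the prior of $\tilde q$.

**Theorem 2.** *Let $\sigma=0$. The posterior is consistent for every $\mu$. Moreover, for $0\le\varepsilon_1<\varepsilon_2<\varepsilon^*$,*
$$\frac{\log\log n}{\log n}\,\log\frac{R_n(\varepsilon_2)}{R_n(\varepsilon_1)}\longrightarrow\int_I\log\frac{\mu'-\varepsilon_1P_0'}{\mu'-\varepsilon_2P_0'}\,d\omega>0\qquad\text{in probability.}$$

Thus the Dirichlet process is the only prior in the class (A3) that is consistent for all $\mu$.

The theorems also describe the classification of individual observations. Let $J_i=0$ if the latent location of $Y_i$ is drawn from $P_0$, so that it is a *structural singleton* in the terminology of Camerlenghi et al. (2021). Let $\hat\varepsilon_n$ be the posterior mean of $\varepsilon$.

**Corollary 1.** *In probability,*
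$$\frac1n\sum_{i=1}^n\Big|\Pi(J_i=0\mid Y_{1:n})-\hat\varepsilon_n\frac{f_{P_0}(Y_i)}{f^*(Y_i)}\Big|\to0 .$$

In the consistent cases, the outlier probabilities therefore agree on average with the oracle values $\varepsilon^*f_{P_0}(Y_i)/f^*(Y_i)$. In case 2 of Theorem 1 they are shrunk by a common factor, which is asymptotically at most $1-\delta/\varepsilon^*$.

**Example 2 (two groups, continued).** Take $\sigma=1/2$. The posterior is consistent if $b>\sin(\pi/10)\approx0.309$, and inconsistent for every smaller $b>0$, however large $a$ is. If $\mu_0$ is instead uniform on $[-1+b,1-b]$, the empty region has the same length but lies at the ends of $I$. The critical value is then $1-\cos(\pi/10)\approx0.049$.

The failure can be repaired by letting the data choose the discount.

**Proposition 1.** *Let $\tilde q\mid\sigma\sim\mathrm{PY}(\sigma,\vartheta,Q_0)$ with $\vartheta>0$. Give $\sigma$ a prior on $(0,\bar\sigma]$, with $\bar\sigma<1$, that charges every interval $(0,s)$. Then the posterior is consistent whenever $z>0$.*

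## 4. Marginal likelihood and random moments

Let $t_0=1$ and $t_j(\cos u)=\sqrt2\cos ju$. These Chebyshev polynomials are orthonormal in $L^2(\omega)$. Put
$$\mathbf m_k(p)=(p(t_1),\dots,p(t_{2k-1})),\qquad \mathcal N_k=\{m:\|m-\mathbf m_k(\mu)\|_\infty\le k^{-5}\}.$$
If $\mathbf m_k$ has a Lebesgue density $\rho_k$ under a prior, let $\underline\rho_k$ and $\overline\rho_k$ be its essential infimum and supremum on $\mathcal N_k$. The first ingredient of the proofs is a Laplace approximation that holds for all such priors simultaneously.

**Proposition 2.** *There are integers $k_-\le k_+$ with*
$$k_\pm\sim\frac{\log n}{2\log\log n},\qquad k_+-k_-=O(\sqrt{k_-}),$$
*numbers $r_n=o(k_-)$ and random variables $W_n\ge e^{-\log^2n}$ with the following property. With probability tending to one, every prior $\Pi$ under which $\mathbf m_{k_\pm}$ have densities satisfies*
$$e^{-r_n}W_n\,\underline\rho_{k_+}\le\int\prod_{i=1}^n\frac{f_p(Y_i)}{f^*(Y_i)}\,\Pi(dp)\le e^{r_n}W_n\,\overline\rho_{k_-}+e^{-\log^3n}.$$

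See Section A.2 for the proof. The factor $W_n$ cancels from Bayes factors. It remains to estimate the density $\rho_{k,\varepsilon}$ of $\mathbf m_k(\tilde p)$ given $\varepsilon$.

**Proposition 3.** *In (a) and (b) let $0\le\varepsilon_1<\varepsilon^*$.*

*(a) If $\sigma=0$, both $k^{-1}\log\underline\rho_{k,\varepsilon_1}$ and $k^{-1}\log\sup_{\varepsilon\le\varepsilon_1}\overline\rho_{k,\varepsilon}$ converge to*
$$\log(\vartheta/4)+\omega(\log q_0)-2\operatorname{Sz}(G_{\varepsilon_1}).$$

*(b) If $\sigma>0$, then $\sup_{\varepsilon\le\varepsilon_1}\overline\rho_{k,\varepsilon}\le k^ke^{O(k)}$. For Pitman–Yor priors with a fixed $\vartheta>0$, this bound is uniform over $0<\sigma\le\bar\sigma<1$. Moreover, with $C$ independent of $\varepsilon_1$,*
$$\liminf_{k\to\infty}\frac1k\log\frac{\underline\rho_{k,\varepsilon_1}}{k^k}\ge\sigma\log(\varepsilon^*-\varepsilon_1)-(2+\sigma)\operatorname{Sz}(G_{\varepsilon_1})-C. \tag{2}$$

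*(c) If $0<z<\sigma/(2+\sigma)$, then*
$$\lim_{\delta\downarrow0}\limsup_{k\to\infty}\frac1k\log\sup_{|\varepsilon-\varepsilon^*|\le\delta}\frac{\overline\rho_{k,\varepsilon}}{k^k}=-\infty .$$

See Sections A.3 and A.4 for the proof. Informally, the data determine about $2k$ moments, which $\tilde q$ matches with $k$ atoms spread according to $\omega$. Suppose that a small amount $\eta=\varepsilon^*-\varepsilon$ of contamination is left to $\tilde q$. Then the $2zk$ degrees of freedom in the exposed region have size $\eta$, which multiplies the density by $\eta^{-2zk}$. But the diversity must drop by a factor $\eta^\sigma$ to keep that region light, and each of the other $(1-z)k$ atoms pays this factor. The two effects balance when $2z=\sigma(1-z)$.

## 5. Multivariate mixtures with finitely many clusters

A finite true mixture has exposure $z=1$. In this case a softer argument is available. It applies to the kernel and base measures that Camerlenghi et al. (2021) use for their astronomical data.

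**Theorem 3.** *Let $\mathcal K(\cdot\,;\xi)$ be the Gaussian density on $\mathbb R^d$, where $\xi$ consists of the mean and the covariance matrix. Let $P_0$ and $Q_0$ be normal-inverse-Wishart laws. Let $\tilde q\sim\mathrm{PY}(\sigma,\vartheta,Q_0)$ with $\sigma\in[0,1)$, and let $\varepsilon$ be uniform and independent of $\tilde q$. Suppose that the true density is*
$$f^*=\sum_{j=1}^Nw_j^*\,\mathcal K(\cdot\,;\xi_j^*)+\varepsilon_0f_0,\qquad f_0=\int\mathcal K(\cdot\,;\xi)\,P_0(d\xi),\quad w_j^*>0,\quad\varepsilon_0\in[0,1).$$
*Then $\Pi(|\varepsilon-\varepsilon_0|\ge\delta\mid Y_{1:n})\to0$ in probability for every $\delta>0$.*

See Section A.6 for the proof.

## 6. Discussion

Contaminated Gibbs-type mixtures detect outliers through the prior cost of imitating the contaminant measure by clusters. For the Dirichlet process this cost always favours the largest compatible contamination. With a positive discount, the diversity links the sizes of the atoms across the whole parameter space and can reverse the preference. When the regular part of the population is not a finite mixture, our results support $\sigma=0$, or a hyperprior on $\sigma$ that reaches zero. Theorem 2 also shows that evidence accumulates slowly: the Bayes factor between two values below $\varepsilon^*$ is only $n^{o(1)}$.

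For $\sigma>0$ we have not treated the boundary cases $z=0$ and $z=\sigma/(2+\sigma)$. Also open are negative discounts, hyperpriors reaching $\sigma=1$, and the threshold for unbounded or multivariate parameter spaces.

## Appendix A. Proofs

### A.1 Notation and classical facts

The positive constants $C,c$ do not depend on $k$ or $n$ and may change from line to line.

Let $\mathcal P_k$ be the set of nonzero polynomials of degree less than $2k$ that are nonnegative on $I$. Let $M$ be a measure, or a linear functional on polynomials of degree less than $2k$. Put
$$H_k(M)=(M(t_it_j))_{0\le i,j<k},\qquad D_k(M)=\det H_k(M).$$
An inequality between functionals on $\mathcal P_k$ gives the same inequality between these matrices. For $x\in I^k$ put $V(x)=\det(t_{j-1}(x_i))_{i,j\le k}$. For $j\ge1$ the leading coefficient of $t_j$ is $2^{j-1/2}$. Together with Hadamard's inequality, this gives
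$$V(x)^2=2^{(k-1)^2}\prod_{i<j}(x_i-x_j)^2\le(2k)^k. \tag{3}$$

We use five classical facts.

**(F1)** *Szegő's theorem* (Simon, 2005, Chapters 2 and 13). If $\nu$ is a finite measure on $I$ with $\operatorname{Sz}(\nu)>-\infty$, then $k^{-1}\log D_k(\nu)\to\operatorname{Sz}(\nu)$.

**(F2)** For such $\nu$, $e^{\operatorname{Sz}(\nu)}$ is the infimum of $\nu(R)$ over polynomials $R>0$ on $I$ with $\omega(\log R)=0$. This is the Donsker–Varadhan variational formula for the relative entropy of $\omega$ with respect to $\nu$, combined with the Weierstrass theorem.

**(F3)** For continuous $\phi$ and $\delta>0$ there is $c>0$ such that, for large $k$,
$$\Big|k^{-1}\sum_i\phi(x_i)-\omega(\phi)\Big|>\delta\quad\Longrightarrow\quad V(x)^2\le e^{-ck^2}.$$
Indeed, logarithmic energy is lower semicontinuous, and its unique minimizer on $I$ is $\omega$, with value $\log2$ (Saff and Totik, 1997).

**(F4)** *Gauss quadrature* (Karlin and Studden, 1966). A functional that is strictly positive on $\mathcal P_k$ is represented by a measure with exactly $k$ atoms, all in $(-1,1)$. Two measures with $k$ atoms and the same moments of order less than $2k$ coincide.

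**(F5)** (DeVore and Lorentz, 1993, Chapter 4.) For $T\in\mathcal P_k$ we have $\max_IT\le Ck^2\int_IT\,dx$. A trigonometric polynomial $U$ of degree at most $2k$ satisfies $\|U'\|_{L^1}\le2k\|U\|_{L^1}$.

We also need a consequence of (F1):
$$\text{the empirical eigenvalue distribution of }H_k(G)\text{ converges weakly to the law of }G'\text{ under }\omega. \tag{4}$$
These distributions are tight, since the trace is at most $2k$. Because $H_k(\omega)$ is the identity, (F1) applied to $G+s\omega$ gives convergence of the integrals of $\lambda\mapsto\log\{(\lambda+s)/(\lambda+1)\}$ for all $s>0$. These bounded functions determine a law on $[0,\infty)$, which proves (4).

### A.2 Proof of Proposition 2

Put $\|g\|^2=\int g^2/f^*$, $u_j=f_{t_j\omega}$ and $s_j=(a/2)^j/\sqrt{j!}$. Expanding the kernel in Chebyshev polynomials gives $f_\nu=\sum_j\nu(t_j)u_j$ for every signed measure $\nu$.

**Step 1: three estimates.** We claim that, for $j\ge1$,
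$$|\nu(t_j)|\le \frac{e^{C\sqrt j}}{s_j}\|f_\nu\|,\qquad\|u_j\|\le e^{C\sqrt j}s_j,\qquad\Big(\int \frac{u_j^4}{f^{*3}}\Big)^{1/4}\le e^{Cj}s_j. \tag{5}$$

Let $N$ be standard normal and let $\mathrm{He}_j$ be the monic Hermite polynomials, so that $\mathrm{He}_j(N+b)=\sum_l\binom jlb^{j-l}\mathrm{He}_l(N)$. Write $t_j(x)=\sum_ib_ix^i$ and set $P=\sum_ib_ia^{-i}\mathrm{He}_i$. Then
$$P(N+ax)=\sum_l\frac{t_j^{(l)}(x)}{a^l\,l!}\,\mathrm{He}_l(N),$$
so $\nu(t_j)=\int Pf_\nu$. All zeros of $t_j$ lie in $I$, so $|t_j^{(j-i)}|\le2^{j+i}j!/i!$ on $I$. Consequently
$$\mathbb EP(N+ax)^2\le s_j^{-2}\sum_i\frac{(4a^2j)^i}{i!^2}\le s_j^{-2}e^{4a\sqrt j}.$$
The Cauchy–Schwarz inequality gives the first estimate.

Let $h_j=\mathrm{He}_j/\sqrt{j!}$. Rodrigues' formula and $j$ integrations by parts give
$$u_j(y)=\sqrt2\,s_j\int h_j(y-ax)\,\varphi(y-ax)\,\omega_j(dx),$$
where $\omega_j$ is the probability measure proportional to $(1-x^2)^{j-1/2}dx$. Also $\varphi(y-ax)/f^*(y)\le e^{2a|y-ax|+2a^2}$. By Jensen's inequality, for $r=2,4$,
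$$\int u_j^r/f^{*(r-1)}\le Cs_j^r\,\mathbb E\big[h_j(N)^re^{2a(r-1)|N|}\big].$$
For $r=2$ use
$$\mathbb E[h_j(N)^2e^{bN}]=e^{b^2/2}\sum_i\binom ji\frac{b^{2i}}{i!}\le e^{b^2/2+2|b|\sqrt j}.$$
For $r=4$ use $|h_j(y)|\le e^{j/2+|y|\sqrt j}$, which follows from $|\mathrm{He}_j(y)|=|\mathbb E(y+\mathrm iN)^j|\le(|y|+\sqrt j)^j$. This proves (5).

**Step 2: the cut-offs.** Let $L$ be the largest $j$ with $\sqrt n\,s_j\ge1$, so that $L\sim\log n/\log\log n$. Put
$$\Delta=\sqrt L/(\log L)^{2/3},\qquad B=\Delta\log L.$$
Then $\sqrt L=o(B)$ and $\Delta B=o(L)$. In particular, $e^{-cB}$ is eventually smaller than any negative power of $\log n$.

Choose odd integers $L_\pm=2k_\pm-1=L\pm\Delta+O(1)$. Since $s_{j+1}/s_j=a/(2\sqrt{j+1})$, we have $\log(\sqrt n\,s_{L_\pm})\sim\mp B/2$. For large $n$, (5) gives
$$\max_{1\le j\le L_-}|\nu(t_j)|\le e^{-B/3}\sqrt n\|f_\nu\|,\qquad\sum_{j>L_-}\sqrt n\|u_j\|\le e^{2B/3},\qquad\sum_{j>L_+}\sqrt n\|u_j\|\le e^{-B/3}. \tag{6}$$

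**Step 3: quadratic expansion.** Let $U_\pm=\operatorname{span}(u_1,\dots,u_{L_\pm})$. The $u_j$ are linearly independent by (5). Take an orthonormal basis $(e_l)$ of $U_+$ that extends a basis of $U_-$, and put $\zeta_{il}=(e_l/f^*)(Y_i)$. For each $i$ these variables are centred and orthonormal. By the first and third estimates in (5), their fourth moments are at most $e^{CL}=n^{o(1)}$.

Let $Z=n^{-1/2}\sum_{i,l}\zeta_{il}e_l$, and let $Z^\perp$ be its component orthogonal to $U_-$. By Markov's inequality, the following bounds hold with probability tending to one:
$$\|Z\|\le\log n,\qquad\|Z^\perp\|^2\le\sqrt L,\qquad\max_{i,l}|\zeta_{il}|\le n^{1/3},$$
$$\max_{l,l'}\Big|\frac1n\sum_i\zeta_{il}\zeta_{il'}-1_{\{l=l'\}}\Big|\le n^{-1/3},$$
$$\sum_{j>L_+}\Big\{\Big|\sum_i\frac{u_j}{f^*}(Y_i)\Big|+\Big(\sum_i\frac{u_j^2}{f^{*2}}(Y_i)\Big)^{1/2}\Big\}\le e^{-B/4}.$$
We work on this event.

For a probability measure $p$ put $\delta_j=(p-\mu)(t_j)$, so that $|\delta_j|\le3$. Put also
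$$v_p=\sqrt n(f_p-f^*)=\sqrt n\sum_{j\ge1}\delta_ju_j,\qquad d_i=(f_p/f^*)(Y_i)-1.$$
Split this series at $L_+$. Uniformly over $\|v_p\|\le\log^2n$, the bounds above give
$$\max_i|d_i|=o(\log^{-4}n),\qquad\sum_id_i=\langle Z,v_p\rangle+o(1),\qquad\sum_id_i^2=\|v_p\|^2+o(1).$$
So the log-likelihood ratio $\ell(p)=\sum_i\log(1+d_i)$ satisfies
$$\ell(p)=\tfrac12\|Z\|^2-\tfrac12\|Z-v_p\|^2+o(1). \tag{7}$$
In particular $\ell(p)\le-\log^3n$ when $\|v_p\|=\log^2n$. Since $\ell$ is concave and $\ell(\mu)=0$, the same bound holds when $\|v_p\|>\log^2n$.

**Step 4: integration.** For $\delta\in\mathbb R^{L_-}$ put $A\delta=\sqrt n\sum_{j\le L_-}\delta_ju_j$, and define
$$W_n=e^{\|Z\|^2/2}\int e^{-\|A\delta\|^2/2}\,d\delta.$$
Hadamard's inequality and (5) give $W_n\ge(C\sqrt n)^{-L}\ge e^{-\log^2n}$ for large $n$.

For the upper bound it remains to consider $\|v_p\|\le\log^2n$. Then $\mathbf m_{k_-}(p)\in\mathcal N_{k_-}$ by (6). Also $v_p-A\delta$ is within $o(1)$ of a fixed ball of radius $3e^{2B/3}$ and dimension $L_+-L_-$. It is therefore within distance $2$ of some point $v$ in a fixed set of cardinality $e^{O(\Delta B)}$. With $\kappa=L^{-1/2}$,
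$$\|Z-v_p\|^2\ge(1-\kappa)\|Z-v-A\delta\|^2-4/\kappa.$$
Insert this in (7), sum over $v$ and integrate over $\delta$. The result is at most
$$e^{O(\Delta B)+2/\kappa}(1-\kappa)^{-L/2}\,W_n\,\overline\rho_{k_-}=e^{o(L)}\,W_n\,\overline\rho_{k_-}.$$

For the lower bound, keep only the moment vectors with
$$\|Z-Z^\perp-A\delta\|\le\log n,\qquad|\delta_j|\le e^{-B}\quad(L_-<j\le L_+).$$
They lie in $\mathcal N_{k_+}$, by (6) applied to $\nu=\sum_{j\le L_-}\delta_jt_j\omega$. Every $p$ with such moments has $\|v_p-A\delta\|\le4e^{-B/3}$, and hence
$$\|Z-v_p\|^2\le\|Z-Z^\perp-A\delta\|^2+\sqrt L+o(1).$$
The restriction on $\delta$ retains at least half of the Gaussian integral. The remaining coordinates have volume $e^{-O(\Delta B)}$. By (7), the integral is at least $e^{-o(L)}W_n\underline\rho_{k_+}$. ∎

### A.3 An exact formula for the density of the moments

Put
$$\alpha=\vartheta+k\sigma,\qquad c_k=\prod_{i=1}^k\frac{\Gamma(\vartheta+i\sigma+1-\sigma)}{\Gamma(1-\sigma)\,\Gamma(\vartheta+i\sigma)}.$$
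If $\sigma=0$, then $c_k=\vartheta^k$. If $\sigma>0$, then $c_k=k^{(1-\sigma)k}e^{O(k)}$. In all cases $c_k\le(\vartheta+k)^{(1-\sigma)k}$.

For $\lambda=\sum_iw_i\delta_{x_i}$ and a set $S$ of $k$ indices, write $\lambda_S=\sum_{i\in S}w_i\delta_{x_i}$ and $w_S=\prod_{i\in S}w_i$.

By stick-breaking, the first $k$ size-biased weights of a Pitman–Yor process have density
$$c_k\Big(1-\sum_iw_i\Big)^{\alpha-1}\prod_i\frac{w_i^{-\sigma}}{1-w_1-\dots-w_{i-1}}.$$
The normalized remainder is an independent $\tilde q'\sim\mathrm{PY}(\sigma,\alpha,Q_0)$. Divide by the probability of the size-biased choice and rescale to $\lambda=\beta\tilde q$. This gives the known Palm formula (cf. Handa, 2009):
$$\mathbb E\sum_{|S|=k}F(\lambda_S,\lambda-\lambda_S)=\frac{\beta^{1-\vartheta}c_k}{k!}\int\mathbb E[F(\nu,r\tilde q')]\,r^{\alpha-1}\prod_{i=1}^kw_i^{-1-\sigma}\,dw_i\,Q_0(dx_i). \tag{8}$$
Here $\nu=\sum_{i\le k}w_i\delta_{x_i}$ and $r=\beta-\sum_iw_i>0$. The formula holds on any parameter space.

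Let $\mathcal L$ be the image of $r^{\alpha-1}dr\otimes\mathrm{PY}(\sigma,\alpha,Q_0)$, with $r\in(0,\infty)$, under $(r,q)\mapsto rq$. It is homogeneous of degree $\alpha$.

For $\sigma=0$, the measure $e^{-\gamma(I)}\mathcal L(d\gamma)/\Gamma(\vartheta)$ is the law of the gamma process. For $\sigma>0$, let $\mathbb S_s$ be the law of the stable random measure with intensity $s\sigma\Gamma(1-\sigma)^{-1}w^{-1-\sigma}dw\,Q_0(dx)$. Its diversity is $s$. The law $\mathrm{PY}(\sigma,\alpha,Q_0)$ is obtained by tilting $\mathbb S_1$ by $\gamma(I)^{-\alpha}$ and normalizing (Pitman and Yor, 1997). By scaling,
$$\mathcal L=\frac{\Gamma(\alpha)}{\Gamma(\alpha/\sigma)}\int_0^\infty s^{\alpha/\sigma-1}\,\mathbb S_s\,ds, \tag{9}$$
where the constant is found by integrating $e^{-\gamma(I)}$.

Given $\varepsilon$ and $m\in\mathbb R^{2k-1}$, define the functional $M$ by
$$M(1)=\beta,\qquad M(t_j)=m_j-\varepsilon P_0(t_j).$$
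Let $\mathcal F(M)$ be the set of $\gamma$ for which $M-\gamma$ is represented by a measure $\nu=\sum_{i\le k}w_i\delta_{x_i}$ with $k$ atoms in $(-1,1)$. By (F4), this $\nu$ is unique. A *selection rule* is a measurable function $\psi\ge0$ with $\sum_S\psi(\lambda_S,\lambda-\lambda_S)=1$ almost surely.

**Lemma 1.** *For every selection rule, a version of the density of $\mathbf m_k(\tilde p)$ given $\varepsilon$ is*
$$\rho_{k,\varepsilon}(m)=\beta^{1-\vartheta}c_k\,2^{3/2-2k}\int_{\mathcal F(M)}\psi(\nu,\gamma)\,\frac{\prod_iq_0(x_i)w_i^{-\sigma}}{D_k(\nu)^2}\,\chi\big(\beta^{-\sigma}\operatorname{div}\gamma\big)\,\mathcal L(d\gamma). \tag{10}$$
*The factor $\chi$ is omitted if $\sigma=0$.*

*Proof.* Apply (8) to $\psi$ times $\chi$ times the indicator that the moments lie in a given set. Removing finitely many atoms does not change the diversity. Ordering the locations as $x_1<\dots<x_k$ removes the factor $k!$.

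The map $(w,x)\mapsto(\nu(t_j))_{0\le j<2k}$ is injective by (F4). By the confluent Vandermonde formula, its Jacobian is
$$2^{(2k-1)^2/2}\prod_iw_i\prod_{i<j}(x_i-x_j)^4=2^{2k-3/2}\,\frac{D_k(\nu)^2}{\prod_iw_i}.$$
Here we used (3) and $D_k(\nu)=V(x)^2\prod_iw_i$. For fixed $\tilde q'$, the further affine map to $(r,m)$ has Jacobian one in absolute value. Changing variables gives (10). ∎

By the Cauchy–Binet formula,
$$\pi(S)=\frac{D_k(\lambda_S)}{D_k(\lambda)}=\frac{w_SV(x_S)^2}{D_k(\lambda)}$$
is a probability distribution on sets of $k$ indices. When $H_k(M)$ is positive definite, let
$$K_M(x)=\mathbf t(x)^\top H_k(M)^{-1}\mathbf t(x)=\max_{\deg P<k}\frac{P(x)^2}{M(P^2)},\qquad\mathbf t=(t_0,\dots,t_{k-1})^\top.$$
If $\lambda$ represents $M$, differentiating $\log D_k(\lambda)$ in $w_i$ shows that
$$\pi_i:=\pi\{S:i\in S\}=w_iK_M(x_i),\qquad\sum_i\pi_i=k. \tag{11}$$

### A.4 Proof of Proposition 3

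Expand $T\in\mathcal P_k$ in the $t_j$ and use (F5). For $m\in\mathcal N_k$ this gives
$$|M(T)-G_\varepsilon(T)|\le2k^{-4}\max_IT\le Ck^{-2}\int_IT\,dx. \tag{12}$$
For $\varepsilon_1<\varepsilon^*$ we have $G_{\varepsilon_1}\ge(\varepsilon^*-\varepsilon_1)P_0$. So (12), (F1) and (F5) give, uniformly over $m\in\mathcal N_k$ and $\varepsilon\le\varepsilon_1$, for large $k$,
$$D_k(M)\ge e^{k\operatorname{Sz}(G_{\varepsilon_1})+o(k)},\qquad\max_IK_M\le k^3. \tag{13}$$
The first relation is an equality when $\varepsilon=\varepsilon_1$.

**Step 1: reduction of the lower bounds.** Fix $\varepsilon<\varepsilon^*$, put $\eta=\varepsilon^*-\varepsilon$, and let
$$\mathcal G=\{\gamma:\gamma(T)\le\eta P_0(T)/4\ \text{ for all }T\in\mathcal P_k\}.$$
For large $k$, $m\in\mathcal N_k$ and $\gamma\in\mathcal G$, (12) gives $G_\varepsilon/2\le M-\gamma\le2G_\varepsilon$ on $\mathcal P_k$. Hence $\gamma\in\mathcal F(M)$ by (F4), and
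$$V(x)^2\ge D_k(\nu)\ge2^{-k}D_k(G_\varepsilon)\ge e^{-O(k)}.$$
By (F3), the empirical measure of the nodes $x_i$ tends to $\omega$, uniformly in $m$ and $\gamma$.

Take $\psi=\pi$ in (10). Then $\psi/D_k(\nu)^2\ge D_k(M)^{-2}$, and so
$$\rho_{k,\varepsilon}(m)\ge c_k4^{-k}e^{k\omega(\log q_0)-2k\operatorname{Sz}(G_\varepsilon)+o(k)}\int_{\mathcal G}\prod_iw_i^{-\sigma}\,\chi\,d\mathcal L. \tag{14}$$
By (F5), $\mathcal G$ eventually contains $\{\gamma(I)\le k^{-3}\}$. For $\sigma=0$ this set has measure $k^{-3\vartheta}/\vartheta$, which proves the lower bound in (a).

**Step 2: the lower bound for $\sigma>0$.** By (F2), choose a polynomial $R>0$ with $\omega(\log R)=0$ and $G_\varepsilon(R)\le2e^{\operatorname{Sz}(G_\varepsilon)}$. The inequality between geometric and arithmetic means gives $\prod_iw_iR(x_i)\le(\nu(R)/k)^k$. Since the nodes are equidistributed, on $\mathcal G$ we have
$$\prod_iw_i\le(4/k)^ke^{k\operatorname{Sz}(G_\varepsilon)+o(k)}. \tag{15}$$

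It remains to bound the mass of $\mathcal G$. Divide $[0,\pi]$ into $k$ equal intervals, let $I_1,\dots,I_k$ be their images under the cosine, and put
$$X_l=\int_{I_l}(1-x^2)^{-1/2}\,\gamma(dx).$$
For $T\in\mathcal P_k$ let $U(u)=T(\cos u)\sin u$. On each interval, the maximum of $U$ is at most its mean plus the integral of $|U'|$. By (F5), the $k$ maxima sum to at most $3k\int_IT\,dx$. Hence $\max_lX_l\le1/k$ implies $\gamma(T)\le3\int_IT\,dx$.

Under $\mathbb S_s$ the $X_l$ are independent, with Laplace transforms $\exp(-sa_lu^\sigma)$, where
$$a_l=\int_{I_l}(1-x^2)^{-\sigma/2}\,dQ_0\le C/k.$$
For $s\le k^{1-\sigma}$, each $kX_l$ is therefore a bounded multiple of a standard positive stable variable. So $\mathbb S_s(\max_lX_l\le1/k)\ge c^k$. Let
$$\mathcal G_1=\{\max_lX_l\le1/k,\ \operatorname{div}\gamma\ge k^{1-\sigma}/2\}.$$
By (9) and Stirling's formula,
$$\mathcal L(\mathcal G_1)\ge c^k\,\frac{\Gamma(\alpha)}{\Gamma(\alpha/\sigma)}\int_{k^{1-\sigma}/2}^{k^{1-\sigma}}s^{\alpha/\sigma-1}\,ds\ge C^{-k}.$$

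With $b=\eta\min p_0/12$ we have $b\mathcal G_1\subset\mathcal G$ and $\mathcal L(b\mathcal G_1)\ge b^\alpha C^{-k}$. For large $k$, the factor $\chi$ is bounded away from zero on $b\mathcal G_1$. Inserting these bounds and (15) into (14) proves (2).

**Step 3: reduction of the upper bounds.** We may assume that $\mathcal F(M)$ is nonempty. Then $H_k(M)$ is positive definite, with trace at most $2k$.

Put $q_S=\prod_{i\in S}q_0(x_i)$ and choose $\psi$ proportional to $\pi(S)^2w_S^\sigma/q_S$. Apart from the bounded factor $\chi$, the integrand in (10) becomes
$$D_k(M)^{-2}\Big(\sum_S\pi(S)^2w_S^\sigma/q_S\Big)^{-1},$$
computed for $\lambda=\nu+\gamma$. By (3), $w_S\ge\pi(S)D_k(M)(2k)^{-k}$. Jensen's inequality then bounds the integrand by
$$(2k)^{k\sigma}D_k(M)^{-2-\sigma}\exp\Big\{(1+\sigma)\operatorname{Ent}(\pi)+\sum_S\pi(S)\log q_S\Big\}, \tag{16}$$
where $\operatorname{Ent}$ is Shannon entropy.

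Let $\operatorname{ent}$ be the binary entropy function, extended by zero beyond $1$. By subadditivity, $\operatorname{Ent}(\pi)\le\sum_i\operatorname{ent}(\pi_i)$. Below, $\sum_\nu$ and $\sum_\gamma$ denote sums over the atoms of $\nu$ and of $\gamma$.

**Step 4: the upper bound for $\sigma=0$.** Since $\sum_Sw_S\le1$, (F3) and (13) give
$$\sum_S\pi(S)\log q_S=k\,\omega(\log q_0)+o(k)$$
uniformly. By (11), $\sum_\nu(1-\pi_i)=\sum_\gamma\pi_i$. For every $\kappa>0$ and $u\in[0,1]$ we have $\operatorname{ent}(u)\le e^{-\kappa}+\kappa(1-u)$ and $\operatorname{ent}(u)\le2\sqrt u$. Hence, by (11) and (13),
$$\operatorname{Ent}(\pi)\le ke^{-\kappa}+(\kappa+2)\sum\nolimits_\gamma\min(1,k^3w_i)^{1/2}.$$

On $\mathcal F(M)$ we have $\gamma(I)\le1$. The exponential formula for the gamma process bounds $\int_{\mathcal F(M)}e^{\operatorname{Ent}(\pi)}d\mathcal L$ by
$$C\exp\Big\{ke^{-\kappa}+\vartheta\int_0^\infty\big(e^{(\kappa+2)\min(1,k^3w)^{1/2}}-1\big)\frac{e^{-w}}w\,dw\Big\}=\exp\{ke^{-\kappa}+O_\kappa(\log k)\}.$$
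Since $\kappa$ is arbitrary, (10), (13) and (16) complete the proof of (a).

**Step 5: the upper bound for $\sigma>0$.** Fix $\bar\sigma\in[\sigma,1)$. By monotone convergence there is $\kappa>1$ with
$$\int_0^\infty\big(e^{-u}-e^{2\operatorname{ent}(u)-\kappa u}\big)u^{-1-\bar\sigma}\,du\ge0.$$
The integrand changes sign once, from negative to positive. So the inequality also holds with $\sigma$ in place of $\bar\sigma$. The exponential formula now gives
$$\int\exp\Big\{2\sum\nolimits_\gamma\operatorname{ent}\big(w_iK_M(x_i)\big)-\kappa\gamma(K_M)\Big\}\,d\mathbb S_s\le e^{-sQ_0(K_M^\sigma)}.$$

On $\mathcal F(M)$ we have $\gamma(K_M)\le k$ and $\sum_\nu\operatorname{ent}(\pi_i)\le k\log2$. Define
$$\tau=k\,Q_0(K_M^\sigma)^{-1/\sigma}.$$
By (9),
$$\int_{\mathcal F(M)}e^{2\operatorname{Ent}(\pi)}\,d\mathcal L\le(4e^\kappa)^k\,\Gamma(\alpha)\,(\tau/k)^\alpha\le C^k\tau^\alpha.$$
With (10) and (16), we obtain for almost every $m$
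$$\rho_{k,\varepsilon}(m)\le\beta^{1-\vartheta}\,C^kk^k\,D_k(M)^{-2-\sigma}\,\tau^\alpha. \tag{17}$$

Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $H_k(M)$. Then $K_M=\sum_iP_i^2/\lambda_i$, where the polynomials $P_1,\dots,P_k$ are orthonormal in $L^2(\omega)$ and $\sum_iP_i^2\le2k$. The function $F=(2k)^{-1}\sum_{i\le j}P_i^2$ takes values in $[0,1]$, and $\omega(F)=j/(2k)$. Write $x=\cos u$ and discard the $u$ within $\pi j/(8k)$ of $0$ or $\pi$. This shows that $Q_0(F)\ge c(j/k)^2$. Since $(K_M/k)^\sigma\ge F/\lambda_j^\sigma$, it follows that
$$\tau^\sigma\le C(k/j)^2\lambda_j^\sigma\qquad(1\le j\le k). \tag{18}$$

The trace bound gives $\lambda_{\lceil k/2\rceil}\le4$, so $\tau^\sigma\le C$. Thus (13) and (17) prove the upper bound in (b).

For uniformity in $\sigma$, note that $K_M\ge1$, so $\tau\le k$. When $\vartheta>0$ this gives $\tau^\alpha\le k^\vartheta C^k$. For $\chi=1$ and fixed $\vartheta>0$, the constants in (17) and (18) depend on $\sigma$ only through $\bar\sigma$.

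**Step 6: proof of (c).** Since $z<1$, we have $\varepsilon^*<1$. So $\beta^{1-\vartheta}$ is bounded for small $\delta$. Choose $z'\in(z,\sigma/(2+\sigma))$, and then $b\in(0,1)$ with $\omega\{G'\le2b\}<z'$.

For $|\varepsilon-\varepsilon^*|\le\delta$, $m\in\mathcal N_k$ and large $k$, (12) gives
$$\|H_k(M)-H_k(G)\|_{\rm op}\le C\delta.$$
By (4) and Weyl's inequality, for small $\delta$ and large $k$,
$$\lambda_j\ge b\quad(j>z'k),\qquad\lambda_{\lceil zk/2\rceil}\le C\delta.$$
The second bound and (18) give $\tau\le C\delta\le1$. The first bound and (18) give
$$D_k(M)\ge b^k\prod_{j\le z'k}c\,\tau\,(j/k)^{2/\sigma}\ge C^{-k}\tau^{z'k}.$$

Put $d=\sigma-(2+\sigma)z'>0$. By (17), for large $k$,
$$\rho_{k,\varepsilon}(m)\le C^kk^k\,\tau^{\vartheta+kd}\le C^kk^k\,(C\delta)^{\vartheta+kd},$$
with $C$ independent of $\delta$. This proves (c). ∎

### A.5 Proofs of Theorems 1 and 2, Corollary 1 and Proposition 1

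**The posterior does not overshoot.** The prior of $\tilde p$ has full weak support. The map $p\mapsto\int f^*\log(f^*/f_p)$ is weakly continuous, because $|\log(f^*/f_p)(y)|\le2a|y|+a^2$. So $f^*$ is in the Kullback–Leibler support of the prior. By Schwartz's theorem (Ghosal and van der Vaart, 2017, Chapter 6), the posterior concentrates on weak neighbourhoods of $f^*$.

The map $p\mapsto f_p$ is a continuous injection on a compact space. Hence the posterior of $\tilde p$ concentrates on weak neighbourhoods of $\mu$. The set $\{p:p\ge(\varepsilon^*+\delta)P_0\}$ is closed and does not contain $\mu$. Therefore
$$\Pi(\varepsilon\ge\varepsilon^*+\delta\mid Y_{1:n})\to0\qquad\text{for every }\delta>0. \tag{19}$$
This settles consistency when $\varepsilon^*=0$. For the two theorems and the proposition we now assume $\varepsilon^*>0$.

We work on the event of Proposition 2 and write $k=k_-$. Note that $k_+^{k_+}=k^ke^{o(k)}$. The term $e^{-\log^3n}$ is negligible compared with $W_ne^{-Ak}$ for any fixed $A$. Pointwise lower bounds on $\underline\rho_{k,\varepsilon}$ are integrated over $\varepsilon$ by Fatou's lemma.

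**Theorem 1, case 1.** Fix $\delta\in(0,\varepsilon^*)$. By Propositions 2 and 3(b), there is $A<\infty$ such that
$$\int_{\varepsilon\le\varepsilon^*-\delta}R_n(\varepsilon)\,\Pi(d\varepsilon)\le W_nk^ke^{Ak}.$$
For $0<\eta<1$,
$$\log\eta+\log P_0'\le\log(G'+\eta P_0')\le\log(G'+P_0'),$$
and both $\log P_0'$ and $\log(G'+P_0')$ are $\omega$-integrable. By dominated convergence, $\operatorname{Sz}(G+\eta P_0)/\log\eta\to z$ as $\eta\downarrow0$.

So, at $\varepsilon_1=\varepsilon^*-\eta$, the right side of (2) equals
$$\{(2+\sigma)z-\sigma+o(1)\}\log(1/\eta),$$
which tends to $+\infty$. It exceeds $A+2$ on an interval of values of $\varepsilon_1$, and this interval has positive prior mass. Hence $\int R_n\,d\Pi\ge W_nk^ke^{(A+1)k}$ for large $n$. The posterior mass of $\{\varepsilon\le\varepsilon^*-\delta\}$ is then at most $e^{-k}$, and (19) completes the proof.

**Theorem 1, case 2.** The right side of (2) is bounded below for $\varepsilon_1\in(0,\varepsilon^*/2)$. So $\int R_n\,d\Pi\ge W_nk^ke^{-Ak}$ for some $A<\infty$. By Proposition 3(c), there is $\delta>0$ such that
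$$\int_{|\varepsilon-\varepsilon^*|\le\delta}R_n\,d\Pi\le W_nk^ke^{-(A+1)k}$$
for large $n$. Together with (19), this proves the claim.

**Theorem 2.** Since $2k\sim\log n/\log\log n$, the limit follows from Propositions 2 and 3(a). The function $\varepsilon\mapsto\operatorname{Sz}(G_\varepsilon)$ is finite and strictly decreasing on $[0,\varepsilon^*)$. So the integral of $R_n$ over $[0,\varepsilon^*-\delta]$ is smaller, by a factor $e^{-ck}$, than its integral over $(\varepsilon^*-\delta/2,\varepsilon^*)$. Now apply (19).

**Proposition 1.** The upper bound in case 1 is uniform over $0<\sigma\le\bar\sigma$. The set of $\sigma$ with $\sigma/(2+\sigma)<z$ has positive prior mass. For each such $\sigma$, the left side of (2) exceeds $A+2$ on an interval of values of $\varepsilon_1$. Fubini's theorem and Fatou's lemma give the same lower bound on the total marginal likelihood as in case 1, and we conclude in the same way.

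**Corollary 1.** We have
$$\Pi(J_i=0\mid Y_{1:n})=\mathbb E\big[\varepsilon f_{P_0}(Y_i)/f_{\tilde p}(Y_i)\mid Y_{1:n}\big].$$
On $[-r,r]$ the densities $f_p$ are uniformly bounded away from zero, and they converge uniformly to $f^*$ as $p\to\mu$ weakly. So the terms with $|Y_i|\le r$ tend to zero uniformly. The other terms contribute at most
$$\frac1n\sum_i\Big(1+\frac{f_{P_0}}{f^*}(Y_i)\Big)1_{\{|Y_i|>r\}}\longrightarrow\int_{|y|>r}(f^*+f_{P_0}).$$
Let $r\to\infty$. ∎

### A.6 Proof of Theorem 3

Write $\lambda=\beta\tilde q$ and $f=\int\mathcal K(\cdot\,;\xi)\lambda(d\xi)+\varepsilon f_0$. Let $\ell$ be the log-likelihood ratio of $f$ to $f^*$.

**Step 1: the denominator.** Consider the event on which $0\le\varepsilon-\varepsilon_0\le(1-\varepsilon_0)/(2n)$ and, for each $j\le N$, the $j$th stick-breaking atom of $\lambda$ lies within $1/n$ of $\xi_j^*$ and has weight in $[(1-2/n)w_j^*,(1-1/n)w_j^*]$. By the density in Section A.3, this event has prior mass at least $n^{-C}$.

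On this event, convexity of relative entropy gives $\int f^*\log(f^*/f)\le C/n$. Since $\mathbb E\ell^+\le\mathbb Ee^\ell\le1$, it follows that $\mathbb E|\ell|\le C$. By Jensen's and Markov's inequalities, there is $C_0<\infty$ such that
$$\int e^\ell\,d\Pi\ge n^{-C_0} \tag{20}$$
with probability tending to one.

**Step 2: a wrong value of $\varepsilon$ requires many atoms.** Let $(g_l)$ be a convergence-determining sequence of bounded continuous functions on $\mathbb R^d$, and put
$$\phi_l(\xi)=\int g_l\,\{\mathcal K(\cdot\,;\xi)-f_0\}.$$
These functions extend continuously to singular covariance matrices, and $\int g_l(f-f_0)=\lambda(\phi_l)$.

Fix $k$ and $\delta$. We claim that there are $L$ and $c>0$ such that the conditions $|\varepsilon-\varepsilon_0|\ge\delta$ and $\max_{l\le L}|\int g_l(f-f^*)|\le c$ imply
$$\sum_{A\subset\{1,\dots,L\},\ |A|=k}\det\big(\lambda(\phi_l\phi_{l'})\big)_{l,l'\in A}\ge c. \tag{21}$$

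Suppose not. Then there is a sequence with $|\varepsilon-\varepsilon_0|\ge\delta$ along which $f\to f^*$ weakly and each of these determinants tends to zero. The measures $\lambda$ are tight on the space of means and positive semidefinite matrices, because the Gaussian mass of any compact set tends to zero as $\xi\to\infty$. A limit point $(\bar\varepsilon,\bar\lambda)$ has $\bar\varepsilon\ne\varepsilon_0$, and the mixture of Gaussian laws under $\bar\lambda$ equals $f^*-\bar\varepsilon f_0$.

The Student density $f_0$ has polynomial tails, so it is not a finite linear combination of Gaussian laws. Hence $\bar\lambda$ has infinite support. Take distinct $\xi_1,\dots,\xi_k$ in this support. Distinct Gaussian laws are linearly independent, and so are their differences from $f_0$. Thus $\Phi_A(\xi)=(\phi_l(\xi_i))_{l\in A,\,i\le k}$ is nonsingular for some $A$. The corresponding Gram determinant of $\bar\lambda$ is positive, which is a contradiction.

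**Step 3: the numerator.** Let $\mathcal E_n$ be the set where $|\varepsilon-\varepsilon_0|\ge\delta$ and $\max_{l\le L}|\int g_l(f-f^*)|\le n^{-1/3}$. For large $n$, (21) holds on $\mathcal E_n$. This also keeps $\beta$ away from zero there.

By Cauchy–Binet, each determinant in (21) equals $\sum_Sw_S\det\Phi_A(\xi_S)^2$. Apply (8) and integrate over $\beta$. This gives
$$\Pi(\mathcal E_n)\le C\sum_A\int_{\gamma(1)\le1}\int\det\Phi_A(\xi)^2\int_{[0,1]^k}1\{\Phi_A(\xi)w\in\mathcal C\}\prod_iw_i^{-\sigma}\,dw\;Q_0^k(d\xi)\,\mathcal L(d\gamma),$$
where $\mathcal C$ is a cube of side $2n^{-1/3}$ that depends on $A$ and $\gamma$.

Hölder's inequality with exponents $2/(1+\sigma)$ and $2/(1-\sigma)$ bounds the inner integral by
$$C\big(n^{-k/3}/|\det\Phi_A|\big)^{(1-\sigma)/2}.$$
The determinants are bounded and $\mathcal L\{\gamma(1)\le1\}=1/\alpha$. Hence $\Pi(\mathcal E_n)\le Cn^{-k(1-\sigma)/6}$, where $C$ may now depend on the fixed $k$.

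Choose $k$ with $k(1-\sigma)/6>C_0$. Since $\mathbb E\int_{\mathcal E_n}e^\ell\,d\Pi\le\Pi(\mathcal E_n)$, (20) shows that $\mathcal E_n$ has vanishing posterior mass.

Finally, with probability tending to one, the empirical means of $g_1,\dots,g_L$ are within $n^{-1/3}/2$ of their expectations under $f^*$. By Hoeffding's inequality, this event has probability at most $2e^{-cn^{1/3}}$ under any $f$ with $\max_{l\le L}|\int g_l(f-f^*)|>n^{-1/3}$. By Fubini's theorem and (20), these densities also have vanishing posterior mass. ∎
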